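\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newcommand{\pr}[1]{\mathbb{P}\!\left( #1 \right)}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ARITY}{\mathsf{ARITY}}
\newcommand{\TIME}{\mathsf{TIME}}
\newcommand{\BIT}{\mathsf{BIT}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{The Arity Hierarchy of First-Order \\
Bayesian Network Specifications Is Strict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note shows that first-order Bayesian network specifications gain expressive
power each time their root predicates are allowed one more argument. The input
vocabulary is fixed, formulas may use any number of variables and quantifiers, and
no complexity assumption is made. Fagin raised the corresponding question for
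existential second-order logic in 1975 \cite{Fagin75}; as far as we know it is still open.

We answer the question for the specifications that Cozman used to capture
$\mathsf{PP}$ \cite{Cozman2016}, in two settings. Suppose first that the probability
test is preceded by at least one decision, as in $\mathsf{NP}^{\mathsf{PP}}$,
$\mathsf{PP}^{\mathsf{PP}}$ and the higher levels of the counting hierarchy. Then arity $k$
corresponds to time $n^k$, up to an arbitrarily small change in the exponent, and
consecutive arities are separated with no evidence at all. Suppose next that there is
only the probability test and that evidence may be partial, as in Cozman's note. Then
three missing values suffice to separate consecutive arities. We do not settle the
remaining case, a plain probability test on complete evidence.

Section \ref{section:Background} reviews the arity problem, and Section
\ref{section:Definitions} introduces specifications and machines.
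Section \ref{section:Time} relates arity to time, and Section \ref{section:Strict}
proves the two hierarchy theorems.

\section{Background}\label{section:Background}

All formulas belong to function-free first-order logic with equality. Vocabularies
are finite, and domains have the form $[n]=\{0,\dots,n-1\}$. The {\em table} of a
predicate is the string of truth values of its groundings, in lexicographic order.
We write $\tO(T)$ for $T$ times a polynomial in $\log n$. Machines are multitape
Turing machines.

The predicate $\BIT(b,i)$ says that bit $i$ of the number $b$ is $1$. Addition and
multiplication on $[n]$ are first-order definable from $<$ and $\BIT$
\cite[Chapter 1]{Immerman99}. Let $\mathsf{ord}$ be the sentence stating that $<$ is a
linear order, that its least element has no bits set, and that the bits of a successor
arise by binary increment. Each linear order has exactly one expansion by $\BIT$ that
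satisfies $\mathsf{ord}$.

By Fagin's theorem, sentences $\exists r_1\dots\exists r_m\,\phi$ with $\phi$
first-order define the classes of structures in $\mathsf{NP}$. Over the empty input
vocabulary such a sentence defines a set of domain sizes, its {\em spectrum}. The
{\em arity problem} asks whether predicates $r_i$ of arity $k+1$ define more spectra,
or more classes of graphs, than predicates of arity $k$. No spectrum is known to need
arity three; see the survey \cite{Durand2012}.

The difficulty is easy to describe. Lynch showed that a computation of length $n^k$
can be described with arity $k$ \cite{Lynch82}. An approximate converse would solve
the problem through the time hierarchy theorem. However, if $\phi$ has $v$ variables,
then the evident way of checking it takes $n^v$ steps, and $v$ is unrelated to $k$.
The known hierarchies avoid this difficulty by bounding something else. Some bound
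variables or universal quantifiers \cite{Grandjean85,Kopczynski2015}, and some bound
alternations along with arity \cite{Makowsky96}. Ajtai's theorem \cite{Ajtai83} leaves
$\phi$ free but lets the arity of the input grow with $k$.

Counting versions of Fagin's theorem are due to Saluja et al.\ for $\#\mathsf{P}$
\cite{Saluja95}, to Kontinen for the counting hierarchy \cite{Kontinen2009}, and to
Cozman and Mau\'a for Bayesian networks \cite{Cozman2016,CozmanMaua2019}. These capture
results place no bound on arity.

We overcome the difficulty by absorbing $\phi$ into the computation of a probability.
The tools come from complexity theory: the isolation lemma of Valiant and Vazirani
\cite{Valiant86}, the probabilistic polynomials of Toda and Ogiwara and of Tarui
\cite{Toda92,Tarui93}, and the error reduction by ``pseudo-majorities'' of Harsha and
Srinivasan \cite{Harsha2019}. The idea of accompanying such a polynomial by an error
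detector appears in Braverman's work \cite{Braverman2010}. We prove what we need from
these sources, because the exact exponent in the running time matters here.

\section{Specifications, decisions and counting machines}\label{section:Definitions}

\subsection{Specifications and their arity}

A {\em specification} is a finite acyclic directed graph on predicates. Each non-root
predicate $s$ has a definition $s(\hat{x})\Leftrightarrow\phi(\hat{x})$, where $\phi$ is
a first-order formula about the parents of $s$. Each root has a rational probability,
and its groundings are true with that probability, independently of all other root
groundings. Some predicates form the {\em input vocabulary} $\sigma$, and others are
marked as {\em conditioned} or as {\em conditioning}. Let $\mathbf{A}$ be the event that
all groundings of the conditioned predicates are true, and define $\mathbf{B}$ likewise
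for the conditioning predicates.

An input consists of a domain and of {\em evidence} $\mathbf{E}$, which gives truth
values to some groundings of $\sigma$. Following \cite{Cozman2016}, the input is accepted
when $\pr{\mathbf{A}|\mathbf{B},\mathbf{E}}>1/2$. We take this inequality to be false if
$\pr{\mathbf{B},\mathbf{E}}=0$, so that it is always equivalent to
\begin{equation}\label{equation:Test}
\pr{\mathbf{A},\mathbf{B},\mathbf{E}}-\pr{\neg\mathbf{A},\mathbf{B},\mathbf{E}}>0.
\end{equation}

Many inferences involve a choice made before the test. A {\em pattern} is a word
$Q=Q_1\dots Q_j$ over $\{\exists,\forall,\M\}$, where $\M$ reads ``for more than half''.
In a {\em $Q$-specification} some roots outside $\sigma$ are {\em decisions}. These carry
no probabilities and are divided into blocks $X_1,\dots,X_j$. The input is accepted when
\[
Q_1X_1\cdots Q_jX_j:\quad \mathbb{P}_{X_1,\dots,X_j}(\mathbf{A}|\mathbf{B},\mathbf{E})>1/2,
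\]
where each quantifier ranges over the interpretations of its block and the subscript
means that the decisions are held fixed. The empty pattern gives the original notion.
The pattern $\exists$ corresponds to $\mathsf{NP}^{\mathsf{PP}}$, the class of MAP inference
\cite{Park2004}; the pattern $\M$ corresponds to $\mathsf{PP}^{\mathsf{PP}}$, the class of the
same-decision probability \cite{Choi2012}.

The {\em arity} of a specification is the largest arity of a root, decisions included.
Nothing else is restricted. For instance, take a decision $\mathsf{vaccinated}$, random
roots $\mathsf{meets}$ and $\mathsf{carrier}$, and the definition
\[
\mathsf{sick}(x)\Leftrightarrow\neg\mathsf{vaccinated}(x)\wedge
\exists y\exists z\,\bigl(\mathsf{meets}(x,y)\wedge\mathsf{meets}(y,z)\wedge\mathsf{carrier}(z)\bigr).
\]
The arity is two, and it remains two however elaborate we make the rule of contagion.

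Complete evidence is just a $\sigma$-structure. For fixed $\sigma$, let $\ARITY_Q(k)$
consist of the classes of $\sigma$-structures accepted by $Q$-specifications of arity at
most $k$.

\subsection{Counting machines}

Let $a\geq1$ be rational. An isomorphism-closed class $\mathcal{S}$ of $\sigma$-structures
is in $\TIME_Q(a)$ if there is a deterministic machine $V$, running in time $\tO(n^a)$,
such that for every structure $\mathbf{E}$ on $[n]$,
\[
\mathbf{E}\in\mathcal{S}\quad\mbox{iff}\quad
Q_1z_1\cdots Q_jz_j\;\M z_{j+1}:\ V\mbox{ accepts }(1^n,\mathbf{E},z_1,\dots,z_{j+1}).
\]
The {\em witnesses} $z_i$ are binary strings of length $\lceil n^a\rceil$. Each witness,
each table of $\mathbf{E}$, and the string $1^n$ has its own tape. Witness bits that $V$
ignores have no effect on any of the three quantifiers.

\section{Arity measures time}\label{section:Time}

The first part of the next theorem is the converse that is missing for existential
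second-order logic.

\begin{Theorem}\label{theorem:Time}
Let $Q$ be a non-empty pattern, and let $r\geq1$ bound the arities in $\sigma$.
\begin{enumerate}
\item If $r\leq k<a$, then $\ARITY_Q(k)\subseteq\TIME_Q(a)$.
\item If $r\leq a<k$, then $\TIME_Q(a)\subseteq\ARITY_Q(k)$.
\end{enumerate}
\end{Theorem}

Both sides are closed under changes on finitely many domain sizes, since a finite set of
structures can be stored in a machine or described by a sentence. So we assume
throughout that $n$ is large.

\subsection{From specifications to machines}

Fix a sentence $\phi$ whose predicates have arity at most $k$. Regard an interpretation
as a vector $Y\in\{0,1\}^N$, where $N=O(n^k)$ is the number of groundings, and let
$\phi(Y)\in\{0,1\}$ be the truth value of $\phi$.

Consider a family of integer polynomials $f_s(Y)$, indexed by $n$ and by a string $s$.
The family has {\em cost} $T$ if it can be written as
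\[
f_s(Y)=\sum_{w\in\{0,1\}^{\ell}}c_{s,w}\,m_{s,w}(Y),\qquad c_{s,w}\in\{-1,0,1\},
\]
where $\ell=\ell(n)\leq T$ and each $m_{s,w}$ is a monomial, in such a way that $\ell$,
$c_{s,w}$ and a list of the variables of $m_{s,w}$ can be computed in time $T$ from $n$
(in binary), $s$ and $w$. The family is {\em succinct} if its cost is polynomial in $\log n$.

Succinct families are closed under sums and differences, under products of
polylogarithmically many members of a family, and under summation over a parameter of
$O(\log n)$ bits subject to a condition decidable in polylogarithmic time. Indeed, for a
product we concatenate the indices $w$; for a sum we put the choice of summand into $w$,
and give coefficient $0$ to indices whose unused bits are not all zero.

\begin{Lemma}\label{lemma:Sandwich}
There are families $F^-_\rho$ and $F^+_\rho$ of cost $\tO(n^k)$, indexed by strings $\rho$ of
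length $\tO(n^k)$, such that
\[
F^-_\rho(Y)\leq\phi(Y)\leq F^+_\rho(Y)\qquad\mbox{for all $\rho$ and all $Y$}.
\]
For all but a fraction $2^{-N-3}$ of the strings $\rho$, both inequalities are equalities
for all $Y$.
\end{Lemma}
\begin{proof}
{\em Isolation.} Let $m=\lceil\log_2n\rceil$ and view $[n]$ as a subset of $\mathbb{F}_2^m$.
A {\em seed} $s$ lists affine maps $h_1,\dots,h_\lambda:\mathbb{F}_2^m\to\mathbb{F}_2^{m+1}$.
For $u\leq\lambda$ and $1\leq i\leq m+1$, let $H_{u,i}$ be the set of $b\in[n]$ such that
$h_u(b)$ begins with $i$ zeros. Say that $s$ {\em isolates} $W\subseteq[n]$ if
$|W\cap H_{u,i}|=1$ for some $u$ and $i$.

If $W$ is non-empty, choose $i$ with $\mu=|W|2^{-i}\in(1/4,1/2]$. The values of a random
affine map are uniform and pairwise independent, so for each $u$ we have
$|W\cap H_{u,i}|=1$ with probability at least $\mu-\mu^2\geq3/16$. Hence a random seed
fails to isolate $W$ with probability at most $(13/16)^\lambda$.

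{\em One seed.} Write $\phi$ using $\neg$, $\wedge$ and $\exists$. For each subformula
$\psi$ and each assignment $\hat{a}$ to its free variables, define a polynomial
$f[\psi,\hat{a}]$. For an atom it is the corresponding variable of $Y$, or the constant
$0$ or $1$ in the case of an equality. Negation is $f\mapsto1-f$, conjunction is
multiplication, and
\[
f[\exists y\,\psi,\hat{a}]=1-\prod_{u,i}\Bigl(1-\sum_{b\in H_{u,i}}f[\psi,\hat{a}b]\Bigr).
\]
Let $f_s$ be the polynomial of $\phi$ itself. Summing over the existential subformulas
of $\phi$, put
\[
\delta_s=\sum_{\exists y\,\psi}\ \sum_{\hat{a},b}
\Bigl(f[\psi,\hat{a}b]\,\bigl(1-f[\exists y\,\psi,\hat{a}]\bigr)\Bigr)^2 .
\]

If $\delta_s(Y)=0$, then every $f[\psi,\hat{a}]$ takes the correct truth value at $Y$. This
follows by induction, and only the step for $\exists y\,\psi$ needs attention. If no $b$
satisfies $\psi$, all the inner sums vanish and the value is $0$. If some $b$ does, the
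vanishing of its term in $\delta_s$ forces the value $1$.

Conversely, fix $Y$, and suppose that $s$ isolates each non-empty set
$\{b:Y\models\psi(\hat{a},b)\}$ arising from a subformula $\exists y\,\psi$. By induction all
values are again correct, since an isolating pair $(u,i)$ makes one factor of the product
vanish. Thus $\delta_s(Y)=0$. There are polynomially many such sets, so we can fix
$\lambda=O(\log n)$ such that, for every $Y$, we have $\delta_s(Y)\neq0$ with probability at
most $1/16$.

The families $f_s$, $1-f_s$ and $\delta_s$ are succinct, because they are built by a number
of closure operations that depends only on $\phi$.

{\em Many seeds.} Let $t=2N+3$ and $\rho=(s_1,\dots,s_t)$. With $I$ ranging over the subsets
of $\{1,\dots,t\}$ of size greater than $t/2$, put
\[
F_\rho=\sum_I\ \prod_{i\in I}f_{s_i}\prod_{i\notin I}(1-f_{s_i}),
\qquad
\Delta_\rho=\sum_I\ \prod_{i\in I}\delta_{s_i}.
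\]
Both families have cost $\tO(t)=\tO(n^k)$: an index gives, for each $i$, a bit of $I$ and a
term of the $i$th factor, and it is processed in one pass along $\rho$.

The value $\Delta_\rho(Y)$ is a non-negative integer. Suppose it is zero. As $t$ is odd,
the set $J=\{i:\delta_{s_i}(Y)=0\}$ has more than $t/2$ elements, and
$f_{s_i}(Y)=\phi(Y)$ for $i\in J$. If $\phi(Y)=0$, every $I$ meets $J$, so $F_\rho(Y)=0$.
If $\phi(Y)=1$, a subset that does not contain $J$ contributes zero. We may then sum over
all subsets of $\{1,\dots,t\}$, which gives $\prod_i(f_{s_i}+1-f_{s_i})=1$. So
$\Delta_\rho(Y)=0$ implies $F_\rho(Y)=\phi(Y)$, whatever values the other seeds produce.

Let $\ell$ be the length of the indices of $F_\rho$, so that $|F_\rho(Y)|\leq2^\ell$, and define
\[
F^{\pm}_\rho=F_\rho\pm2^{\ell+1}\Delta_\rho .
\]
The factor $2^{\ell+1}$ is obtained from $\ell+1$ ignored index bits, so the cost is still
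$\tO(n^k)$. If $\Delta_\rho(Y)=0$, both values equal $\phi(Y)$. Otherwise $F^-_\rho(Y)<0$
and $F^+_\rho(Y)\geq1$. Finally, for each $Y$ the probability that $\Delta_\rho(Y)\neq0$ is
at most $2^t16^{-t/2}=2^{-t}$. A union bound over the $2^N$ vectors $Y$ gives $2^{-N-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Time}, part 1]
Take a $Q$-specification of arity at most $k$. For each $R\in\sigma$ introduce a predicate
$E_R$ that holds the observed table of $R$. After substituting all definitions,
$\mathbf{A}$ is expressed by a sentence $\alpha$ about the roots, and the conjunction of
$\mathbf{B}$ with the sentences $\forall\hat{x}\,(R(\hat{x})\Leftrightarrow E_R(\hat{x}))$ is
expressed by a sentence $\beta$ about the roots and the $E_R$. Add a root $c$ of arity zero
and probability $1/2$, and let
\begin{equation}\label{equation:Coin}
\phi=(c\wedge\alpha\wedge\beta)\vee\bigl(\neg c\wedge(\alpha\vee\neg\beta)\bigr).
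\end{equation}
Then $2\pr{\phi}-1=\pr{\alpha\wedge\beta}-\pr{\neg\alpha\wedge\beta}$, so the test
(\ref{equation:Test}) says that $\pr{\phi}>1/2$. All predicates of $\phi$ have arity at
most $k$.

Let $d$ be a common denominator of the probabilities. Let $\omega$ give each random
grounding a value in $[d]$; a grounding of probability $u/d$ is true if its value is less
than $u$. The evidence, the decisions $X=(X_1,\dots,X_j)$ and $\omega$ determine an
interpretation $Y$. Put
\[
G(X)=\sum_\omega\bigl(2\phi(Y)-1\bigr),\qquad
G^\pm_\rho(X)=\sum_\omega\bigl(2F^\pm_\rho(Y)-1\bigr).
\]
The test holds exactly when $G(X)>0$. By Lemma \ref{lemma:Sandwich},
$G^-_\rho\leq G\leq G^+_\rho$ always, with equality for all but a fraction $2^{-N-3}$ of the
strings $\rho$.

We now let the last decision choose $\rho$ as well. For fixed $X_1,\dots,X_{j-1}$,
\begin{align*}
\exists X_j:G(X)>0&\quad\mbox{iff}\quad\exists(X_j,\rho):G^-_\rho(X)>0,\\
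\forall X_j:G(X)>0&\quad\mbox{iff}\quad\forall(X_j,\rho):G^+_\rho(X)>0,\\
\M X_j:G(X)>0&\quad\mbox{iff}\quad\M(X_j,\rho):G^-_\rho(X)>0.
\end{align*}
The first two equivalences follow from the inequalities and from the existence of one
$\rho$ that gives equality. For the third, let $\theta$ and $\theta'$ be the fractions of
successful choices on the left and on the right. Then
$\theta-2^{-N-3}\leq\theta'\leq\theta$. If $\theta\leq1/2$ then $\theta'\leq1/2$. If
$\theta>1/2$ then $\theta\geq1/2+2^{-N-1}$, as $X_j$ has at most $N$ bits, and so
$\theta'>1/2$.

It remains to test the sign of $G^\pm_\rho(X)$ with one majority quantifier. This number
is a sum, over pairs $(\omega,w)$ of length $\tO(n^k)$, of terms in $\{-1,0,1\}$; strings
that do not encode an $\omega$ contribute $0$. Each term is a coefficient times a monomial
evaluated at $Y$. To compute it in time $\tO(n^k)$, write down $Y$, list the variables of
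the monomial, merge-sort the list, and scan it alongside $Y$. Let the last witness consist
of $(\omega,w)$ and one further bit. The machine accepts if the term is $1$, rejects if it
is $-1$, and follows the further bit if it is $0$. More than half of these witnesses are
accepted exactly when the sum is positive. All witnesses have length $\tO(n^k)$, which is
less than $n^a$.
\end{proof}

\subsection{From machines to specifications}

For the other inclusion we record only what happens under the heads of a machine, in the
manner of Lynch \cite{Lynch82}. As in \cite{Saluja95}, the record has to be unique.

\begin{Lemma}\label{lemma:Run}
Let $k\geq2$ and $\varepsilon>0$. Let $V$ be a deterministic machine with outputs in
$\{-1,0,1\}$ that receives, on separate tapes, $1^n$ and the tables of some predicates of
arity at most $k$, and that halts in $O(n^{k-\varepsilon})$ steps. There are sentences
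$\mathsf{run}$, $\mathsf{plus}$ and $\mathsf{minus}$, using these predicates, $<$, $\BIT$ and
new predicates $\hat{T}$ of arity $k$, with the following property for large $n$. Whenever
$\mathsf{ord}$ holds, exactly one interpretation of $\hat{T}$ satisfies $\mathsf{run}$; it
satisfies $\mathsf{plus}$ iff $V$ outputs $1$, and $\mathsf{minus}$ iff $V$ outputs $-1$.
Here tables are listed according to $<$.
\end{Lemma}
\begin{proof}
Use $<$ to identify the domain with $[n]$, and name tape cells by $k$-tuples. The table of
a predicate of arity $i$ fills the cells whose first $k-i$ coordinates are zero, so the
initial content of each cell is first-order definable. The number $m=\lceil\log_2n\rceil$
is definable from $\BIT$. An {\em instant} is a tuple $(\hat{a},d)$ with
$\hat{a}\in[n]^{k-1}$ and $d<\lfloor n/m\rfloor$. Cells and instants are ordered
lexicographically. For large $n$ there are more instants than steps of $V$; we let a
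halting configuration repeat.

Finitely many predicates record, at each instant, the state and the symbols read and
written. For each tape, $k$ more predicates record the head position: bit $i<m$ of its
$h$th coordinate at instant $(\hat{a},d)$ is stored in the $h$th predicate at
$(\hat{a},dm+i)$. Thus ``at this instant the head is on that cell'' is first-order
definable.

The sentence $\mathsf{run}$ states that unused entries are false and that each instant has
a well-formed record. It also states that the first instant has the initial state and head
positions, and that symbols written, states and head positions follow the transition
function. Finally it states that each symbol read is the one written at the latest earlier
visit to that cell, or the initial content of the cell if there was no such visit. By
induction on instants, the record of the actual computation is the only one that satisfies
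these conditions. The sentences $\mathsf{plus}$ and $\mathsf{minus}$ inspect the last state.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Time}, part 2]
Let $V$ witness that $\mathcal{S}\in\TIME_Q(a)$. Modify it to output $1$ or $-1$, and to copy
its witnesses from the first $\lceil n^a\rceil$ bits of the tables of $k$-ary predicates
$Z_1,\dots,Z_{j+1}$. Apply Lemma \ref{lemma:Run}. The first decision block consists of
$<$, $\BIT$, $Z_1$ and a predicate $c$ of arity zero; for $1<i\leq j$ the $i$th block is
$Z_i$. The predicates $Z_{j+1}$ and $\hat{T}$, and those of $\sigma$, are roots of
probability $1/2$. The conditioning and conditioned predicates are
\[
B\Leftrightarrow(\mathsf{ord}\Rightarrow\mathsf{run}),\qquad
A\Leftrightarrow(\mathsf{ord}\wedge\mathsf{plus})\vee(\neg\mathsf{ord}\wedge\chi),
\]
where $\chi$ is false if $Q_1=\exists$, true if $Q_1=\forall$, and $c$ if $Q_1=\M$.

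If $\mathsf{ord}$ holds, uniqueness of $\hat{T}$ implies that $Z_{j+1}$ is uniform given $B$
and the evidence. So the probability test agrees with the final majority quantifier,
applied to a relabeled copy of the input. As $\mathcal{S}$ is isomorphism-closed, every
choice of $<$, $\BIT$ and $c$ satisfying $\mathsf{ord}$ leads to the correct verdict. If
$\mathsf{ord}$ fails, the outcome is $\chi$ regardless of later decisions. Such choices do
not affect $Q_1$: none succeeds for $\exists$, all succeed for $\forall$, and exactly half
succeed for $\M$.
\end{proof}

\section{The arity hierarchy is strict}\label{section:Strict}

We can now prove the main result.

\begin{Theorem}\label{theorem:Strict}
For every non-empty pattern $Q$ and every $k\geq1$,
\[
\ARITY_Q(k)\subsetneq\ARITY_Q(k+1)
\]
over the empty input vocabulary. That is, some set of domain sizes is accepted by a
$Q$-specification of arity $k+1$ and by none of arity $k$.
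\end{Theorem}
\begin{proof}
Let $a=k+1/3$ and $b=k+2/3$. By Theorem \ref{theorem:Time} it suffices to find a set $K$ in
$\TIME_Q(b)$ and not in $\TIME_Q(a)$. We use \v{Z}\'ak's delayed diagonalization
\cite{Zak83}, which is indifferent to the pattern.

Take an easily computed list $V_1,V_2,\dots$ in which every machine description occurs
infinitely often. Let $n_1=2$ and $n_{e+1}=2^{n_e^{k+1}}+1$. A machine $U$ acts as follows
when $n_e\leq n<n_{e+1}$. If $n<n_{e+1}-1$, it simulates $V_e$ on $1^{n+1}$, using as
witnesses the first $\lceil(n+1)^a\rceil$ bits of its own witnesses. If $n=n_{e+1}-1$, it
ignores its witnesses, evaluates by exhaustive search the quantified acceptance condition
of $V_e$ on $1^{n_e}$ with witnesses of length $\lceil n_e^a\rceil$, and gives the opposite
answer. It rejects if $n=1$, if its witnesses are too short, or if the simulation or search
exceeds $\lceil n^b\rceil$ steps. Let $K\in\TIME_Q(b)$ be the set defined by $U$.

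Suppose a machine $V$ witnesses that $K\in\TIME_Q(a)$, and take a large $e$ with $V_e=V$.
The simulation takes $\tO(n^a)$ steps, since universal simulation has logarithmic overhead
\cite{Hennie66}. The search takes $2^{O(n_e^a)}$ steps, which is less than $n_{e+1}-1$. So
neither is cut short. Hence $n\in K$ iff $n+1\in K$ whenever $n_e\leq n<n_{e+1}-1$, while
$n_{e+1}-1\in K$ iff $n_e\notin K$. This is a contradiction.
\end{proof}

The result can be phrased without Bayesian networks, as an answer to Fagin's question for
every prefix that ends in a majority quantifier and has at least two blocks.

\begin{Corollary}
Fix a non-empty pattern $Q$, and consider sentences
$Q_1X_1\cdots Q_jX_j\,\M X_{j+1}\,\phi$, where each $X_i$ is a tuple of predicates and $\phi$
is first-order. For every $k\geq1$, such sentences have more spectra with arity $k+1$ than
with arity $k$.
\end{Corollary}
\begin{proof}
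Each such sentence is a $Q$-specification. Conversely, the specification of $K$ uses only
the probability $1/2$, and Expression (\ref{equation:Coin}) removes its conditioning
without raising its arity.
\end{proof}

For the empty pattern there is no decision to supply $\rho$, and we need another argument.
It rests on partial evidence, which ties the probabilities of different inputs together.
As in lower bounds on the weights of threshold gates \cite{Hastad94}, a chain of
inequalities then forces exponential growth.

\begin{Theorem}\label{theorem:Partial}
Let the pattern be empty and let $\sigma$ consist of one binary predicate. For every
$k\geq1$ there is a specification of arity $k+1$ with the following property. Every
specification of arity at most $k$ disagrees with it, on each sufficiently large domain,
about some evidence that leaves at most three groundings unassigned.
\end{Theorem}
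\begin{proof}
Let $\sigma=\{R\}$. A specification gives each interpretation $x$ of $R$ the {\em weight}
$w(x)=\pr{\mathbf{A},\mathbf{B},x}-\pr{\neg\mathbf{A},\mathbf{B},x}$. By
(\ref{equation:Test}), evidence is accepted iff the weights of its completions have a
positive sum.

Identify a string $u\in\{0,1\}^n$ with the interpretation in which $R(a,a)$ holds iff
$u_a=1$, while for $a\neq b$, $R(a,b)$ holds iff $a<b$. Distinct strings give
non-isomorphic interpretations. Let $m=\lfloor n/3\rfloor$, and let
$\gamma_0,\dots,\gamma_{2^m-1}$ be the reflected Gray code, which lists $\{0,1\}^m$ so that
consecutive strings differ in one bit. Put $p_i=\gamma_i\gamma_i\gamma_i0^{n-3m}$. For
$h=1,2,3$, let $q_{i,h}$ be $p_i$ with the $h$th copy of $\gamma_i$ replaced by
$\gamma_{i+1}$. These strings are all distinct. For $L<2^m$ define
\[
w_L(p_i)=4^i\quad(0\leq i\leq L),\qquad w_L(q_{i,h})=-4^i\quad(0\leq i<L).
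\]
Give isomorphic interpretations the same value, and all other interpretations the value $0$.

{\em Any weights $w$ that make the same decisions as $w_L$, on evidence with at most three
unassigned groundings, satisfy}
\begin{equation}\label{equation:Growth}
w(p_L)\geq2^Lw(p_0)>0.
\end{equation}
First, $p_0$ is accepted, so $w(p_0)>0$. Now let $i<L$. The evidence whose two completions
are $p_i$ and $q_{i,h}$ is rejected, so $w(q_{i,h})\leq-w(p_i)$. Next consider the evidence
that leaves unassigned the three groundings where $p_i$ and $p_{i+1}$ differ. Its
completions are $p_i$, the three $q_{i,h}$, $p_{i+1}$, and three strings with two copies of
$\gamma_{i+1}$ and one of $\gamma_i$. The last three have value $0$ under $w_L$, so they
are rejected and their weights under $w$ are at most $0$. The evidence itself is accepted,
because $4^i(1-3+4)>0$. Therefore
\[
0<w(p_i)+\sum_{h=1}^3w(q_{i,h})+w(p_{i+1})\leq w(p_{i+1})-2w(p_i),
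\]
and (\ref{equation:Growth}) follows.

A specification of arity at most $k$ has $N=O(n^k)$ root groundings. If $d$ is a common
denominator of its probabilities, its weights are multiples of $d^{-N}$ in $[-1,1]$. So
(\ref{equation:Growth}) requires $L\leq N\log_2d$. For $L=\lceil n^{k+1/2}\rceil$ this
fails on all large domains.

It remains to realize $w_L$, for this $L$ and large $n$, with arity $k+1$. Let $V$ read a
string $u\in\{0,1\}^n$ and the table of a $(k+1)$-ary predicate $Z$. If $w_L(u)=\pm4^i$ and
the bits of the table in positions $2i+1,\dots,2L$ are zero, $V$ outputs the sign of
$w_L(u)$; otherwise it outputs $0$. A Gray code is decoded by prefix parities, so $V$ runs
in time $\tO(n^{k+1/2})$. Its average output over $Z$ is $4^{-L}w_L(u)$. Apply Lemma
\ref{lemma:Run} with arity $k+1$, reading $a<b$ as $R(a,b)\wedge a\neq b$ and taking $u$
from the diagonal of $R$. Let $R$, $\BIT$, $Z$ and $\hat{T}$ be roots of probability $1/2$,
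and define
\[
B\Leftrightarrow\mathsf{ord}\wedge\mathsf{run}\wedge(\mathsf{plus}\vee\mathsf{minus}),
\qquad A\Leftrightarrow\mathsf{plus}.
\]
If $<$ is not a linear order, the weight is $0$. If it is, then $\BIT$ and $\hat{T}$ are
determined by $R$ and $Z$. So the weights of this specification are $w_L$ times a positive
number that depends only on $n$.
\end{proof}

The same proof shows that the capture of $\mathsf{PP}$ does not extend to arbitrary sets of
inputs with partial evidence. Take $L=2^m-1$. On evidence with at most three unassigned
groundings, the decisions of $w_L$ can be made in polynomial time: one needs the sign of a
sum of at most eight terms $\pm4^i$, and this sign is unchanged if every gap larger than two
between consecutive exponents is shortened to two. Yet by (\ref{equation:Growth}) no
specification of any arity makes these decisions. (The isomorphisms in \cite{Cozman2016}
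are only required to preserve true groundings. Read literally, this restricts the theorem
there to sets that do not distinguish ``false'' from ``unassigned'', and our example is not
such a set.)

One way to read Theorem \ref{theorem:Time} is that a single extra argument pays for any
number of logical variables. The sentences of Lemma \ref{lemma:Run} need only $O(k)$
variables, whatever the machine. So, for non-empty $Q$ and $k\geq r$, each
$Q$-specification of arity $k$ agrees on all large structures with one of arity $k+1$ that
has $O(k)$ variables.

We leave open whether the hierarchy is strict for the empty pattern when the vocabulary is
fixed and all evidence is complete. The proof of Theorem \ref{theorem:Partial} needs missing
values. In the proof of Theorem \ref{theorem:Time} we cannot simply average over $\rho$
inside the probability, because the rare bad strings produce very large values.

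\end{document}
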